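# A Short Proof of the Convergence Rate for Noise-Robust Elicitation of Distortion Riskmetrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Wei (2026) proved that their Bayesian inverse reinforcement learning (IRL) method recovers an agent's distortion riskmetric from $m$ noisy binary choices, with posterior error $O(\exp(-cm+O(\sqrt{m\log m})))$. We give a short, self-contained proof of this theorem for every learning rate. The argument counts wrong predictions and uses one elementary inequality followed by Markov's inequality. It needs neither a martingale decomposition nor the Azuma–Hoeffding inequality. It keeps the leading constant $c$ and multiplies the square-root term by $\sqrt{\pi_0}/2$, where $\pi_0\le 1$ is the probability of exploring a given pair of candidates. We also obtain the required distinguishing questions by solving two linear equations.

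## 1. Introduction

A risk objective must often be learned from choices before it can be optimized. Distortion riskmetrics (Wang, Wang and Wei 2020) supply a wide range of candidates, including quantiles, expected shortfalls and measures of dispersion. Cheng, Coache and Jaimungal (2023) studied how to learn risk aversion through adaptive questions. Liu, Liu and Wei (2026), hereafter LLW, treated a finite family of distortion riskmetrics and an agent who sometimes answers against his or her preference. Their main result, Theorem 2 of that paper, says that the posterior probability of the true candidate approaches one exponentially fast, whatever the learning rate.

The proof in LLW has several stages. Their Lemma 2 bounds the increments of a log-likelihood ratio, their Proposition 4 computes its drift, and their Corollary 1 accumulates the drift. The log-likelihood ratio is then split into a predictable part and a martingale, which is controlled by the Azuma–Hoeffding inequality (Azuma 1967).

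The same posterior update appears in noisy search. Burnashev and Zigangirov (1974) and Nowak (2011) showed that the expected posterior odds against the truth contract, and then applied Markov's inequality. The calculation closest to ours is in Dasgupta and Tosh (2018, Section 5.1), who expanded the contraction factor to second order. These arguments require a learning rate that is small enough for the noise level. For large learning rates the expected odds can grow, so they do not give the theorem of LLW.

In this paper, we use the fact that the posterior depends only on how many answers each candidate predicts wrongly. The contraction argument can therefore be applied to these counts with a small auxiliary exponent, unrelated to the learning rate. Choosing a free exponent is the classical device of Chernoff (1952), which also underlies the Azuma–Hoeffding inequality. Uncentered exponential moments of excess losses are likewise familiar in learning theory (van Erven et al. 2015). We claim no novelty for these tools. The observation is that, used in this way, they replace all the stages above by one calculation.

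The contribution has three parts. (i) We prove the convergence theorem of LLW directly from the definition of the algorithm, without auxiliary lemmas or a concentration theorem. (ii) The same proof gives a sharper bound, which lowers the guaranteed number of questions from order $\pi_0^{-2}$ to order $\pi_0^{-1}$. (iii) We replace the functional-analytic and compactness arguments for the existence of distinguishing questions by an explicit construction.

Section 2 fixes notation. Section 3 describes the method and gives the proofs, with the main one in Section 3.5. Section 4 concludes.

## 2. Notation and Preliminaries

Losses are bounded random variables on an atomless probability space $(\Omega,\mathcal F,\mathbb P)$, on which we fix a variable $U$ uniform on $(0,1)$. Let $\mathcal H$ be the set of functions $h:[0,1]\to\mathbb R$ of bounded variation with $h(0)=0$. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

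**Definition 1.** The *distortion riskmetric* associated with $h\in\mathcal H$ is

$$
\rho_h(X)=\int_{-\infty}^0\big(h(\mathbb P(X\ge z))-h(1)\big)\,\mathrm dz+\int_0^\infty h(\mathbb P(X\ge z))\,\mathrm dz .
$$

We use $\widehat P$ and $\widehat E$ for probability and expectation over the questions and answers, and $\mathcal F_n$ for the history of the first $n$ rounds.

## 3. Analysis of the Noise-Robust IRL Approach

### 3.1. Setup

The model is that of LLW. There are $L\ge2$ candidates $h_1,\dots,h_L\in\mathcal H$, and one of them, $h_{\hat l}$, describes the agent's preference. A *question* is a pair $G=(X,Y)$ of losses from a finite pool $\mathcal K$. The agent answers by selecting one of the two.

**Assumption 1.** No candidate is indifferent on any question: $\rho_{h_l}(X)\ne\rho_{h_l}(Y)$ for all $l$ and all $(X,Y)\in\mathcal K$.

Each candidate thus *predicts* one answer, namely the loss to which it assigns the smaller risk. A question *distinguishes* two candidates if their predictions differ.

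### 3.2. Distinguishing Method

LLW construct the pool so that it identifies the agent's preference, and use this property in their Corollary 1. We state it explicitly.

**Assumption 2.** For each $i\ne\hat l$, some question in $\mathcal K$ distinguishes $h_i$ from $h_{\hat l}$.

This is not an added restriction. If it failed, the update below would always give $h_i$ and $h_{\hat l}$ equal weight, and the posterior probability of $h_{\hat l}$ could never exceed $1/2$.

The next theorem supplies such questions. It contains Proposition 2 and Theorem 1 of LLW. Once a pool is given, the convergence proof does not depend on it.

**Theorem 1.** *Let $g,h\in\mathcal H$, with $g\not\equiv0$ and $h\ne cg$ for every $c\ge0$. There are losses $X,Y$, each taking at most three values, such that*

$$
\rho_h(X)<\rho_h(Y),\qquad \rho_g(X)>\rho_g(Y).
$$

*Hence at most $L-1$ questions suffice to distinguish a nonzero candidate from all candidates that are not nonnegative multiples of it.*

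*Proof of Theorem 1.* Let $0\le s\le t\le1$ and $x,y\ge0$. The loss $Z=x\mathbf 1_{\{U\le s\}}+y\mathbf 1_{\{U\le t\}}$ takes values in $[0,x+y]$, and $\mathbb P(Z\ge z)$ equals $t$ on $(0,y]$ and $s$ on $(y,x+y]$. Thus $\rho_f(Z)=xf(s)+yf(t)$ for every $f\in\mathcal H$. By symmetry, the order of $s$ and $t$ is irrelevant. For arbitrary real $x,y$, the losses

$$
X=x^+\mathbf 1_{\{U\le s\}}+y^+\mathbf 1_{\{U\le t\}},\qquad
Y=x^-\mathbf 1_{\{U\le s\}}+y^-\mathbf 1_{\{U\le t\}}
$$

therefore satisfy $\rho_f(X)-\rho_f(Y)=xf(s)+yf(t)$.

Choose $s$ with $g(s)\ne0$ and put $c=h(s)/g(s)$. If $h=cg$, then $c<0$, and we take $t=s$, $x=1/g(s)$ and $y=0$. Otherwise, choose $t$ with $h(t)\ne cg(t)$ and solve

$$
xg(s)+yg(t)=1,\qquad xh(s)+yh(t)=-1,
$$

a system with determinant $g(s)(h(t)-cg(t))\ne0$. The last assertion follows by taking one question for each competing candidate. $\square$

In round $n$, the algorithm first selects two candidates. With probability $1-\epsilon$, it takes the two with the largest posterior probabilities. With probability $\epsilon\in(0,1]$, it explores by drawing a pair uniformly, using fresh randomness.

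It then asks a question $G^{(n)}\in\mathcal K$ of greatest *distinguishing power* for that pair. This power is the product of the two absolute risk differences if the question distinguishes the pair, and zero otherwise. By Assumption 2, selecting $\{h_i,h_{\hat l}\}$ always produces a question that distinguishes them. Hence, for every $i\ne\hat l$,

$$
\widehat P\big(G^{(n)}\text{ distinguishes }h_i\text{ from }h_{\hat l}\mid\mathcal F_{n-1}\big)\ \ge\ \pi_0:=\frac{2\epsilon}{L(L-1)}. \tag{1}
$$

### 3.3. Probabilistic Model for the Agent's Decisions

Let $a^{(n)}$ be the answer in round $n$. In the general decision-making model of LLW, there is a constant $\bar P\in(1/2,1]$ such that

$$
p_n:=\widehat P\big(a^{(n)}\text{ is the answer predicted by }h_{\hat l}\mid\mathcal F_{n-1},G^{(n)}\big)\ \ge\ \bar P. \tag{2}
$$

The probability $p_n$ may be random and may depend on the question and the whole past. We write $b=2\bar P-1\in(0,1]$.

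### 3.4. Estimation Method

Fix a learning rate $\kappa>0$. Every candidate starts with weight $1/L$. After each answer, its weight is multiplied by $1/(1+e^{-\kappa})$ if it predicted that answer, and by $e^{-\kappa}/(1+e^{-\kappa})$ otherwise. These are the pseudo likelihoods of LLW, whose normalized regret equals $0$ in the first case and $1$ in the second.

Let $N_l(m)$ be the number of wrong predictions made by $h_l$ in the first $m$ rounds. Normalizing the weights gives the posterior probabilities

$$
\widehat Q_l^{(m)}=\frac{e^{-\kappa N_l(m)}}{\sum_{j=1}^L e^{-\kappa N_j(m)}}. \tag{3}
$$

### 3.5. Convergence Rate Analysis

Theorem 2 of LLW asserts that, for each $\delta\in(0,1)$ and $m\ge1$, the inequality $|\widehat Q_{\hat l}^{(m)}-1|\le r(m)$ holds with probability at least $1-\delta$, where

$$
r(m)=(L-1)\exp\big(-\kappa b\pi_0m+2\kappa\sqrt{2ma_m}\big),\qquad
a_m=\log\frac{(L-1)\pi^2m^2}{6\delta}.
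$$

Their proof gives this for all $m$ simultaneously. The following theorem includes that version.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and the model (2) hold. For all $\kappa>0$, $m\ge1$ and $\lambda>0$,*

$$
\widehat P\Big(1-\widehat Q_{\hat l}^{(m)}>(L-1)e^{-\kappa\pi_0(b-\lambda)m}\Big)\le(L-1)e^{-\pi_0\lambda^2m/2}. \tag{4}
$$

*Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\big|\widehat Q_{\hat l}^{(m)}-1\big|\le(L-1)\exp\big(-\kappa b\pi_0m+\kappa\sqrt{2\pi_0ma_m}\big)\le r(m)\quad\text{for all }m\ge1. \tag{5}
$$

*Proof of Theorem 2.* We may assume $\lambda<b$, since otherwise the event in (4) is empty. Put $D_i(n)=N_i(n)-N_{\hat l}(n)$. By (3), we have $1-\widehat Q_{\hat l}^{(m)}\le\sum_{i\ne\hat l}e^{-\kappa D_i(m)}$. The event in (4) therefore forces $D_i(m)<\pi_0(b-\lambda)m$ for some $i\ne\hat l$.

Fix $i\ne\hat l$. The difference $D_i$ changes only when the question distinguishes $h_i$ from $h_{\hat l}$. Given the past and such a question, it rises by one with probability $p_n\ge(1+b)/2$ and falls by one otherwise. Thus $e^{-\lambda D_i}$ is multiplied on average by

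$$
p_ne^{-\lambda}+(1-p_n)e^{\lambda}\le\cosh\lambda-b\sinh\lambda
=1-\sum_{k\ge1}\Big(b-\frac{\lambda}{2k}\Big)\frac{\lambda^{2k-1}}{(2k-1)!}
\le1-\lambda\Big(b-\frac\lambda2\Big), \tag{6}
$$

because every term of the sum is positive. By (1), such a question has conditional probability at least $\pi_0$ in each round. Hence

$$
\widehat E\big[e^{-\lambda D_i(n)}\big]\le\big(1-\pi_0\lambda(b-\lambda/2)\big)\,\widehat E\big[e^{-\lambda D_i(n-1)}\big].
$$

Since $D_i(0)=0$ and $1-x\le e^{-x}$, Markov's inequality gives

$$
\widehat P\big(D_i(m)<\pi_0(b-\lambda)m\big)\le e^{\pi_0\lambda(b-\lambda)m}\,e^{-\pi_0\lambda(b-\lambda/2)m}=e^{-\pi_0\lambda^2m/2}.
$$

Summing over $i\ne\hat l$ proves (4).

For (5), take $\lambda=\sqrt{2a_m/(\pi_0m)}$ in (4). The right-hand side becomes $6\delta/(\pi^2m^2)$, whose sum over $m\ge1$ is $\delta$. The comparison with $r(m)$ holds because $\pi_0\le1$. $\square$

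Inequality (6) does the work of the increment bound, the drift estimate and the Azuma–Hoeffding inequality together. Because nothing is centered, a round in which the two candidates agree contributes a factor of exactly one. This is why $\pi_0m$ replaces $m$ under the square root, a gain of the kind usually obtained from the variance-sensitive inequality of Freedman (1975).

**Remark 1.** Let $\eta,\delta\in(0,1)$. Taking $\lambda=b/2$ in (4) shows that $\widehat Q_{\hat l}^{(m)}\ge1-\eta$ with probability at least $1-\delta$ whenever

$$
m\ge\frac1{\pi_0}\max\Big\{\frac8{b^2}\log\frac{L-1}{\delta},\ \frac2{\kappa b}\log\frac{L-1}{\eta}\Big\}.
$$

In comparison, $r(m)<1$ already requires $m>8a_m/(b\pi_0)^2$. With the other parameters fixed and logarithmic factors ignored, the guarantee improves from order $L^4/\epsilon^2$ questions to order $L^2/\epsilon$.

## 4. Conclusion

The convergence theorem of LLW rests on two properties of the interaction. Each wrong candidate is tested against the true one with probability at least $\pi_0$, and it loses each test with probability at least $\bar P>1/2$. One exponential moment of the difference in error counts turns these properties into the full theorem, with a smaller fluctuation term. The proof uses question selection only through (1), so it applies to any other adaptive rule with that property.
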